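# Pointwise versus Integrated Risk in Multivariate Density and Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax risk for estimating a Lipschitz density or regression function of $d$ variables at a point is compared with the minimax integrated risk. For every norm on $\mathbb R^d$ the large sample ratio is at most a constant times $d^2$. This order is attained for every unconditional norm. For the Euclidean norm the ratio is asymptotic to $(d/e)^2$, and the integrated risk equals Pinsker's bound up to a factor $1+O(1/d)$. For every norm, the risk of the hardest rectangular subfamily is found up to a power of $\log d$.

## 0. Introduction

Low (1989) obtained lower bounds for the integrated risk over a Lipschitz class on an interval by placing copies of the hardest pointwise problem side by side. He compared the result with two upper bounds. The first, the linear minimax risk at a point, was larger by a factor of 3.5. The second, the minimax risk over an enclosing ellipsoid (Pinsker (1980), Efroimovich and Pinsker (1982), Nussbaum (1985)), was larger by a factor of 2.2. Low expected that this second bound was also too large.

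On an interval, then, the local and global problems are about equally hard. We ask whether this persists for functions of several variables. Both problems still have the rate $n^{-2/(d+2)}$ (Stone (1980, 1982)), so the question concerns the constants.

Let $Q=[0,1]^d$ and let $\|\cdot\|$ be a norm on $\mathbb R^d$ whose unit ball $B$ has volume $|B|$. Write $R(M)$ for the functions on $Q$ with

$$|f(x)-f(y)|\le M\|x-y\|,\tag{0.1}$$

and $D(M)$ for the densities among them. We observe either $n$ independent variables with density $f\in D(M)$, or $n$ independent pairs with $X_i$ uniform on $Q$, $Y_i\sim N(f(X_i),1)$ and $f\in R(M)$. In either problem let $r_n$ be the minimax risk under integrated squared error. Put

$$\varepsilon_n=\Big(\frac{M^d}{n|B|}\Big)^{2/(d+2)},\qquad \underline\gamma=\liminf_{n\to\infty}\frac{r_n}{\varepsilon_n},\qquad \overline\gamma=\limsup_{n\to\infty}\frac{r_n}{\varepsilon_n}.\tag{0.2}$$

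The pointwise risk is $\varepsilon_n$ up to absolute constants, whatever the norm and the dimension. In Section 1 we show that $\underline\gamma\ge 1/(24d^2)$ for every norm. For the Euclidean norm we show that the ellipsoidal bound, which is asymptotic to $e^2/d^2$, has relative error $O(1/d)$. The prior used is the signed distance to the zero set of a Gaussian field.

In Section 2 we give linear estimators with $\overline\gamma=O(d^{-2})$ for all unconditional norms. For arbitrary norms we prove only $\overline\gamma=O(d^{-1})$. We do show, for every norm, that no rectangular subfamily gives a lower bound exceeding $O(d^{-2}\log^4 2d)$. Thus the loss of about $d^2$ in passing from local to global bounds cannot be avoided by a better choice of orthogonal perturbations, even overlapping ones.

Exact constants for Lipschitz classes are known under supremum norm loss (Korostelev (1993), Donoho (1994)). For integrated loss, McDonald (2017) studied rates when the dimension grows. The closest work is that of Bizeul and Klartag (2025). They found the risk of Euclidean Lipschitz regression up to absolute constants, for normal and uniform designs among others, when $d^5\le n\le \exp(c\sqrt d\log d)$. Lu, Ding, Zhang and Lin (2024) found exact constants for ellipsoids when $n$ is a power of $d$. These results do not determine how the constants in (0.2) depend on $d$.

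Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. We write $|x|$ for the Euclidean norm, $v_d$ for the volume of its unit ball, $\|\cdot\|_2$ for the norm of $L_2(Q)$, and $I(\cdot\,;\cdot)$ for mutual information. All statements about $r_n$ hold in both problems.

## 1. Lower Bounds

### a) Local

Consider the kernel proportional to the cone $(h-\|x\|)_+$. At an interior point its maximum bias is $Mhd/(d+2)$. Its asymptotic variance is $2(d+1)/\{(d+2)n|B|h^d\}$, multiplied by $f(x)$ in the density problem. At unit noise level the best $h$ gives the risk $L_d\varepsilon_n$, where

$$L_d=\frac d{d+2}\,\kappa_d,\qquad \kappa_d=\Big(\frac{(d+1)(d+2)}d\Big)^{2/(d+2)}.\tag{1.1}$$

The cone spans the hardest one-dimensional subfamily. In the white noise model, therefore, no linear estimator does better, and no estimator gains more than a factor of 1.25 (Donoho and Liu (1991)). We take $L_d$ as the pointwise constant. It tends to 1 as $d\to\infty$. For $d=1$ it gives Low's value $3^{-1/3}(M/n)^{2/3}$.

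### b) Global

Both global lower bounds rest on the following proposition.

**Proposition.** *Let $Z=\sum_k\xi_k\phi_k$, where the $\xi_k$ are independent standard normal variables or independent random signs, and the $\phi_k$ are orthogonal with $\|\phi_k\|_2^2\le\tau$ and $\sum\|\phi_k\|_2^2<\infty$. Let $u$ be a random element of $R(M)$, on the same probability space, with $|u|\le\frac12$. Put $a=E\|u\|_2^2$ and $\delta^2=E\|u-Z\|_2^2$. Then*

$$r_n\ge a-\big(\delta+\sqrt{\tau(1+2na)}\big)^2.\tag{1.2}$$

**Proof.** Write $\bar u=\int_Qu$. Take $f=u$ in the regression problem and $f=1+u-\bar u$ in the density problem, and let $\mathcal D$ be the data. Given $u$, the Kullback–Leibler divergence of the law of $\mathcal D$ from its law at $u=0$ is at most $n\|u\|_2^2$. Hence $I(\xi;\mathcal D)\le na$.

For finitely many coordinates let $m=E(\xi\mid\mathcal D)$. Under the prior, $Ee^{\langle t,\xi\rangle}\le e^{|t|^2/2}$ for all $t$. The variational formula for divergence, with $t=m$, shows that the posterior has divergence at least $|m|^2/2$ from the prior. Therefore

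$$\sum_kE\{E(\xi_k\mid\mathcal D)\}^2\le2na .$$

The map $\mathcal Pu=\bar u+E(u-\bar u\mid\mathcal D)$ is an orthogonal projection for the norm $(E\|\cdot\|_2^2)^{1/2}$. In both problems the Bayes risk is at least

$$E\|u-\mathcal Pu\|_2^2=a-E\|\mathcal Pu\|_2^2.$$

Bessel's inequality gives $E\bar Z^2\le\tau$, so $E\|\mathcal PZ\|_2^2\le\tau+2\tau na$. The triangle inequality now gives (1.2). ∎

Low's cones sit on intervals, which fill the line. Disjoint balls need not fill a fixed fraction of $\mathbb R^d$. We replace them by the cells of a random partition of the kind used by Charikar et al. (1998) and Calinescu, Karloff and Rabani (2004).

**Theorem 1.** *For every norm, $\underline\gamma\ge1/(24d^2)$.*

**Proof.** Define $t$ and $h=2dt$ by $M^2t^2h^d|B|=1/(4n)$. Then

$$M^2t^2=\frac{d^{4/(d+2)}}{4d^2}\,\varepsilon_n\ge\frac{\varepsilon_n}{4d^2}.$$

Let $z_1,z_2,\dots$ be independent and uniform on $Q+2hB$. Put

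$$A_i=(z_i+hB)\setminus\bigcup_{j<i}(z_j+hB),\qquad \phi_i(x)=M\min\{t,\operatorname{dist}(x,A_i^c)\},$$

with distance measured in $\|\cdot\|$. Almost surely only finitely many cells meet $Q$.

Fix $x\in Q$. The first $z_i$ to fall in $x+(h+t)B$ falls in $x+(h-t)B$ with probability $\{(2d-1)/(2d+1)\}^d\ge\frac13$. In that event $x+tB\subset A_i$. We may therefore fix the $z_i$ so that $\sum\|\phi_i\|_2^2\ge M^2t^2/3$.

The $\phi_i$ live on disjoint cells and vanish on their boundaries. Hence $u=\sum\xi_i\phi_i$ belongs to $R(M)$ for all signs $\xi_i$, and $|u|\le\frac12$ for large $n$. Also $\|\phi_i\|_2^2\le1/(4n)$. The Proposition with $Z=u$ gives $r_n\ge M^2t^2/6-1/(4n)$. ∎

For the rest of this section the norm is Euclidean. Define $W$ and $P_d$ by

$$W^{d+2}=\frac{(d+1)(d+2)(2\pi)^d}{d\,v_d}\,nM^2,\qquad P_d\,\varepsilon_n=\frac{d+2}{d}\,\frac{M^2}{W^2}.\tag{1.3}$$

Thus $P_d$ is Pinsker's constant for the ellipsoid $\int|\nabla f|^2\le M^2$, in the units (0.2). Since $v_d^{2/d}\sim2\pi e/d$,

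$$P_d=\frac{d+2}{d\,\kappa_d}\Big(\frac{v_d^2}{(2\pi)^d}\Big)^{2/(d+2)}\sim\frac{e^2}{d^2}.\tag{1.4}$$

Let $G$ be the centered stationary Gaussian field on $\mathbb R^d$ whose spectral measure is the uniform distribution on $\{|\omega|^2\le d+2\}$. It has smooth paths and unit variance, and $\nabla G(0)$ is standard normal. Put

$$s(x)=\operatorname{sgn}G(x)\cdot\min\{1,\operatorname{dist}(x,G^{-1}(0))\}.$$

A segment joining points of opposite sign contains a zero of $G$, so $s$ has Lipschitz constant at most 1.

**Lemma 1.** *At every point, $E(\sqrt d\,s-G)^2\le C/d$ and $d\,Es^2\ge1-C/d$.*

**Proof.** By stationarity we may work at the origin, where $s$ is almost surely differentiable. Put

$$z=G(0),\qquad g=\nabla G(0),\qquad H=\sup_{|y|,|w|,|w'|\le1}\partial_w\partial_{w'}G(y).$$

Derivatives of $G$ of order at most three in unit directions have variance at most 15. The process defining $H$ therefore has bounded variance and is $C$-Lipschitz in mean square in $(y,w,w')$. The Sudakov–Fernique inequality gives $EH\le C\sqrt d$. By Gaussian concentration, every moment of $z$, of $|g|-\sqrt d$ and of $H/\sqrt d$ is bounded uniformly in $d$.

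Let $t=4|z|/\sqrt d$ and

$$A=\{|g|\ge\sqrt d/2,\quad t<1,\quad Ht\le\sqrt d/4\}.$$

By Markov's inequality $P(A^c)\le Cd^{-4}$. Suppose that $A$ occurs and, say, $z>0$. Then

$$G(-tg/|g|)\le z-t|g|+Ht^2/2\le-z/2 .$$

So a zero $x^*$ nearest to the origin has $|x^*|\le t$. For $|y|\le t$ we have $|\nabla G(y)-g|\le Ht<|g|$. Hence $\nu=\nabla G(x^*)/|\nabla G(x^*)|$ is defined, $x^*=-s(0)\nu$, and $\nabla s(0)=\nu$. For the same $y$,

$$|\sqrt d\,\nu-\nabla G(y)|\le\big||g|-\sqrt d\big|+3Ht=:V,$$

and all moments of $V$ are bounded.

Put $\zeta=\sqrt d\,s-G$. On $A$ we obtain $|\nabla\zeta(0)|\le V$, and integration from $x^*$ to $0$ gives $|\zeta(0)|\le tV$. On $A^c$ use $|s|\le1$, $|\nabla s|\le1$ and the Cauchy–Schwarz inequality. The result is

$$E\zeta^2\le C/d,\qquad E|\nabla\zeta|^2\le C,\qquad E|\nabla s|^2\ge1-Cd^{-4}.\tag{1.5}$$

This proves the first assertion.

For the second, (1.5) gives

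$$2E\langle\nabla\zeta,\nabla G\rangle=d\,E|\nabla s|^2-d-E|\nabla\zeta|^2\ge-C .$$

The stationary field $\zeta\nabla G$ has mean divergence zero. Thus

$$E\langle\nabla\zeta,\nabla G\rangle=d\,E\zeta G-E\zeta(\Delta G+dG).$$

Here $E(\Delta G+dG)^2=\operatorname{Var}|\omega|^2=4d/(d+4)$. It follows that $E\zeta G\ge-C/d$, and so $d\,Es^2\ge1+2E\zeta G\ge1-C/d$. ∎

**Theorem 2.** *For the Euclidean norm, $\underline\gamma\ge(1-C/d)P_d$.*

**Proof.** Put $h=\sqrt{d+2}/W$ and $b=M^2h^2/d=P_d\varepsilon_n$. Take

$$u(x)=Mh\,s(x/h),\qquad Z(x)=\sqrt b\,G(x/h).$$

Then $u\in R(M)$, and $|u|\le\frac12$ for large $n$.

On $L_2(\mathbb R^d)$ the covariance operator of $Z$ is a Fourier multiplier. It vanishes for $|\omega|>W$, and by (1.3) its value elsewhere is

$$\frac{b\,(2\pi)^d}{v_dW^d}=\frac1{(d+1)n}=:\tau .$$

Restriction to $Q$ does not increase its norm. The Karhunen–Loève expansion of $Z$ on $Q$ therefore has the form required in the Proposition.

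Lemma 1 gives $\delta^2\le Cb/d$ and $(1-C/d)b\le a\le Cb$. By (1.2),

$$r_n\ge a-2\delta^2-\frac{4a}{d+1}-2\tau\ge(1-C/d)\,b-\frac{2}{(d+1)n}.\qquad∎$$

## 2. Upper Bounds

### a) Linear estimators

Fix a linear map $T$ with $|\det T|=1$. Given $f\in R(M)$, restrict $f\circ T$ to a coordinate cube in its domain and extend by reflection in the faces. We call the resulting periodic function $F$ a *reflected piece*. Its Fourier coefficients are normalized so that $\sum_\omega|\hat F(\omega)|^2$ is the mean of $F^2$.

**Lemma 2.** *Let $w:\mathbb R^d\to[0,1]$ be continuous, compactly supported and even in each coordinate, with $w(0)=1$. Let $W$ be a fixed positive multiple of $n^{1/(d+2)}$. Suppose that every reflected piece satisfies $\sum(1-w(\omega/W))^2|\hat F(\omega)|^2\le\beta/W^2$. Then*

$$r_n\le(1+o(1))\Big\{\frac\beta{W^2}+\frac{W^d}{(2\pi)^dn}\int w^2\Big\}.\tag{2.1}$$

**Proof.** Tile $\mathbb R^d$ by translates of $\eta T[0,1]^d$, with $\eta=1/\log n$. On each tile inside $Q$ use the orthonormal cosine basis, whose frequencies are $\omega=\pi k/\eta$ for $k\in\{0,1,\dots\}^d$. Multiply the unbiased empirical coefficients by $w(\omega/W)$. The squared biases add up to at most $\beta/W^2$. On each tile the squared weights add up to $(1+o(1))(\eta W/2\pi)^d\int w^2$.

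For densities, each empirical coefficient has variance at most $n^{-1}\sup_{\rm tile}f$. Moreover $\sum_{\rm tiles}\eta^d\sup_{\rm tile}f\le1+O(\eta)$.

For regression, reserve the first $\lceil\sqrt n\rceil$ observations. Let $\tilde f$ be the mean of the reserved responses in the tile, or $Y_1$ if there are none. Apply the procedure to the remaining $Y_i-\tilde f$ and add back $\tilde f$. The bias is unchanged because $w(0)=1$. Each variance is at most $(1+o(1))/n$, because $E\sup_{\rm tile}(f-\tilde f)^2\to0$ uniformly.

The rest of $Q$ has volume $O(\eta)$. There use a histogram or regressogram, whose pointwise risk is uniformly $O(n^{-2/(d+2)})$. ∎

The next lemma is a continuous counterpart of the fact that a Boolean function of small total influence has little weight at high degrees (see O'Donnell (2014)). Let

$$\psi(t)=\int_{-1}^1(1-\cos st)\,|s|^{-3/2}\,ds .$$

Then $\psi(t)\le4|t|$ for all $t$, and $\psi(t)\ge c|t|^{1/2}$ for $|t|\ge1$.

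**Lemma 3.** *Let $F$ be periodic and Lipschitz with $\sum_j|\partial_jF|\le1$. For $h>0$ put $\Psi(\omega)=h^{-1}\sum_j\psi(h\omega_j)$. Then, for all $\lambda>0$,*

$$\sum_{\Psi(\omega)>\lambda}|\hat F(\omega)|^2\le C/\lambda^2.$$

**Proof.** Let $\mu(\lambda)$ be the left side and $m=\sup_\lambda\lambda^2\mu(\lambda)$. This is finite because $\Psi\le4\sum|\omega_j|$.

Fix $\lambda$ and define $g$ by $\hat g=(1-e^{-\Psi/\lambda})^2\hat F$. By the Lévy–Khintchine formula $e^{-\Psi/\lambda}$ is a characteristic function, so $\sum_j|\partial_jg|\le4$. Also

$$\operatorname{mean}g^2\le\sum\min(1,\Psi/\lambda)^4|\hat F|^2=\int_0^14t^3\mu(t\lambda)\,dt\le2m/\lambda^2 .$$

For real $a,b$ we have $(a-b)^2\le2\big|a|a|-b|b|\big|$. Differentiating $g|g|$ along the coordinate directions $e_j$ therefore gives

$$\sum_j\operatorname{mean}\{g(\cdot+she_j)-g\}^2\le4|s|h\operatorname{mean}\Big(|g|\sum_j|\partial_jg|\Big)\le\frac{16|s|h\sqrt{2m}}\lambda .$$

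Integrate over $|s|\le1$ against $(2h)^{-1}|s|^{-3/2}$. By Parseval's identity,

$$(1-e^{-1})^4\lambda\,\mu(\lambda)\le\sum\Psi|\hat g|^2\le32\sqrt{2m}/\lambda .$$

Hence $m\le C\sqrt m$. ∎

Let $p(B)$ be the minimum of $(|B|/|\Lambda|)^{1/d}$ over centered parallelepipeds $\Lambda\subset B$. A norm is *unconditional* if, in some basis, it is unchanged by changes of sign of the coordinates.

**Theorem 3.**

*a) For the Euclidean norm, $\overline\gamma\le P_d$.*

*b) For every norm, $\overline\gamma\le Cp(B)^2/d^2$. In particular $\overline\gamma\le C/d^2$ for unconditional norms, and $\overline\gamma\le C/d$ for all norms.*

**Proof.** a) This is Pinsker's calculation. Let $T$ be the identity and take $w(\omega)=(1-|\omega|)_+$, $\beta=M^2$ and $W$ from (1.3). The second term in (2.1) equals $2M^2/(dW^2)$.

b) Write the best parallelepiped as $bT[-1,1]^d$, so that $p(B)=|B|^{1/d}/(2b)$. Reflected pieces satisfy $\sum|\partial_jF|\le M/b$. Take

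$$w(\omega)=\min\Big\{1,\Big(2-\frac1d\sum_j\psi(d\omega_j)\Big)_+\Big\}.$$

Lemma 3 with $h=d/W$ and $\lambda=W$ allows $\beta=CM^2/b^2$. The support of $w$ has volume at most $d^{-d}e^{2d}(\int e^{-\psi})^d=(C_1/d)^d$, where $C_1$ is absolute.

Choose $W$ so that $(C_1W/d)^d=n\varepsilon_n/d^2$. The second term in (2.1) is then at most $\varepsilon_n/d^2$. By (0.2),

$$M^2(n|B|\varepsilon_n)^{-2/d}=\varepsilon_n,\tag{2.2}$$

so the first term is at most $Cp(B)^2\varepsilon_n/d^2$.

Suppose $B$ is unconditional, and let $x^*$ maximize $\prod x_j$ over its positive part. Then $B$ contains the box with corner $x^*$. The supporting hyperplane at $x^*$ shows that $B\subset\{\sum|x_j|/x_j^*\le d\}$. This classical argument gives $p(B)\le(d^d/d!)^{1/d}\le e$. In general, John's theorem gives an ellipsoid $B'$ with $B'\subset B\subset\sqrt d\,B'$, whence $p(B)\le e\sqrt d$. ∎

We can now answer the question of the Introduction. Let $\gamma$ stand for either $\underline\gamma$ or $\overline\gamma$. Theorems 1–3 give the following ratios of pointwise to integrated risk.

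| Norm | Ratio $L_d/\gamma$ |
|---|---|
| Euclidean | $(1+o(1))\,d^2/e^2$ as $d\to\infty$ |
| unconditional | between $cd^2$ and $Cd^2$ |
| arbitrary | between $cd$ and $Cd^2$ |

In the Euclidean case we also have

$$1-C/d\le\gamma/P_d\le1 .\tag{2.3}$$

Low's two upper bounds thus separate as the dimension grows, and the ellipsoidal one becomes exact.

### b) Rectangular subfamilies

Let $\rho(a,\sigma^2)$ be the minimax risk for a normal mean bounded by $a$, with variance $\sigma^2$. A *rectangular subfamily* is a subset of $R(M)$ of the form

$$\Big\{f_0+\sum_j\theta_j\phi_j:\ |\theta_j|\le a_j\Big\},$$

with finitely many orthonormal $\phi_j$. Its minimax risk in white noise is $\sum_j\rho(a_j,1/n)$ (Donoho, Liu and MacGibbon (1990)). Let $r_n^\square$ be the supremum of these sums. Low's subfamily is rectangular, as is that of Theorem 1.

To bound $r_n^\square$ we construct a bounded convex function of the gradient whose Hessian controls a norm of nearly the right volume. Put $\ell=\log 2d$. A star denotes a dual norm, and $K$ is the unit ball of $\|\cdot\|_*$.

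**Lemma 4.** *There are a smooth convex function $U\ge0$ on $\mathbb R^d$ and a norm $\|\cdot\|_0$, with unit ball $B_0$, such that for $v\in K$ and $\xi\in\mathbb R^d$*

$$U(v)\le C\ell,\qquad\langle\nabla^2U(v)\xi,\xi\rangle\ge\|\xi\|_{0*}^2,\qquad(|B|/|B_0|)^{1/d}\le C\ell^{3/2}.$$

**Proof.** Let $\Gamma$ be standard normal in $\mathbb R^d$. We use three facts from Pisier (1989).

(i) In suitable linear coordinates, $E\|\Gamma\|\,E\|\Gamma\|_*\le Cd\ell$ (Figiel, Tomczak-Jaegermann and Pisier).

(ii) $E\|\Gamma\|_*\ge cd|B|^{1/d}$ (Urysohn).

(iii) $K$ can be covered by at most $\exp\{C(E\|\Gamma\|)^2/t^2\}$ Euclidean balls of radius $t$ (Sudakov).

The lemma is invariant under linear maps. By (i) and (ii) we may assume that $E\|\Gamma\|=1$ and $|B|^{1/d}\le C\ell$. Then $|v|^2\le\pi/2$ on $K$.

Let $\Pi$ be the Euclidean projection onto $K$, and let $\Phi(y)=\frac12|y-\Pi y|^2$. Then $\Phi$ is convex with a Lipschitz gradient. Almost everywhere $\nabla^2\Phi=\mathrm{Id}-J$, where $J$, the Jacobian of $\Pi$, is symmetric with eigenvalues in $[0,1]$. Choose the integer $q$ with $d\le2^q<2d$, and put

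$$U(v)=\tfrac12|v|^2+\sum_{j=0}^q2^jE\{\Phi(v+2^{-j}\Gamma)-\Phi(2^{-j}\Gamma)\}.$$

This function is smooth, convex and even, and vanishes at $0$. For $v\in K$ and $\sigma>0$,

$$\Phi(v+\sigma\Gamma)\le\tfrac12\sigma^2|\Gamma|^2\le\Phi(\sigma\Gamma)+\sigma\|\Gamma\|.$$

Hence $0\le U\le q+2$ on $K$.

Let $S$ be the compact set of those $\xi$ with $\langle\nabla^2U(v)\xi,\xi\rangle\le1$ for some $v\in K$. Put $\|y\|_0=\max_{\xi\in S}\langle\xi,y\rangle$. The Hessian inequality then holds by construction. We shall prove that

$$E\|\Gamma\|_0\le C\sqrt\ell.\tag{2.4}$$

By Markov's inequality $2C\sqrt\ell\,B_0$ then has Gaussian measure at least $\frac12$. So $|B_0|^{1/d}\ge c/\sqrt\ell$, which completes the proof.

To prove (2.4) we combine the degrees of freedom of a projection (Meyer and Woodroofe (2000)) with chaining of mutual information (Asadi, Abbe and Verdú (2018)). Choose, measurably in $\Gamma$, a maximizer $\xi\in S$ of $\langle\xi,\Gamma\rangle$ and a corresponding $v\in K$. For $0\le j\le q$ let $y_j=v+2^{-j}\Gamma_j$, where the $\Gamma_j$ are new independent standard normal vectors.

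Let $F_j$ be the span of all eigenvectors of $J(y_0),\dots,J(y_j)$ with eigenvalue at least $\frac12$. Put $F_{-1}=\{0\}$ and $F_{q+1}=\mathbb R^d$, and let $\pi_j$ be the orthogonal projection onto $F_j$. For $0\le j\le q$ we have $|\xi-\pi_j\xi|^2\le2\langle\xi-J(y_j)\xi,\xi\rangle$. The definition of $S$ therefore gives

$$\sum_{j=-1}^q2^jE|\xi-\pi_j\xi|^2\le2 .\tag{2.5}$$

By Stein's identity,

$$E\operatorname{tr}J(y_j)=2^jE\langle\Gamma_j,\Pi y_j\rangle\le2^j .$$

Thus $E\dim F_j\le2^{j+2}$.

Next compare the conditional law of $y_j$ given $v$ with the uniform mixture of the normal laws $N(v',4^{-j}\mathrm{Id})$, where $v'$ runs over a $2^{-j/2}$-net of $K$. By (iii) this gives $I(v;y_j)\le C2^j$. Given $v$, the $y_j$ are independent of each other and of $\Gamma$. Hence $I(\Gamma;y_0,\dots,y_j)\le C2^j$.

For a fixed projection $\pi$ of rank $k$ we have $Ee^{|\pi\Gamma|^2/4}=2^{k/2}$. The variational formula for divergence now yields

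$$E|\pi_j\Gamma|^2\le4I(\Gamma;y_0,\dots,y_j)+2\log2\cdot E\dim F_j\le C2^j.\tag{2.6}$$

The bound $C2^j$ is trivial for $j=q+1$. Finally,

$$\|\Gamma\|_0=\sum_{j=0}^{q+1}\langle\Gamma,(\pi_j-\pi_{j-1})\xi\rangle\le\sum_{j=0}^{q+1}|\pi_j\Gamma|\,|\xi-\pi_{j-1}\xi| .$$

Now (2.4) follows from (2.5), (2.6) and the Cauchy–Schwarz inequality. ∎

**Lemma 5.** *For a measurable $V:Q\to K$ put $\mathcal E(\phi)=\int_Q\langle\nabla^2U(V)\nabla\phi,\nabla\phi\rangle$. Let $\lambda=e^{-4}d^2(|B_0|k)^{2/d}$. For all large $k$, uniformly in $V$, there is a subspace of $H^1(Q)$ of codimension at most $2k$ on which $\mathcal E(\phi)\ge\frac14\lambda\|\phi\|_2^2$.*

**Proof.** First impose zero boundary values and follow Nash (1958) and Cheng and Li (1981). Put $\alpha=d|B_0|^{1/d}$. The Sobolev inequality for a general norm (Gromov (1986)) states that $\int\|\nabla g\|_{0*}\ge\alpha\|g\|_{L_{d/(d-1)}}$ for compactly supported $g\in W^{1,1}$. Apply it to $g=\phi^2$ and use Hölder's inequality to get

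$$\mathcal E(\phi)\ge\tfrac14\alpha^2\|\phi\|_2^{2+4/d}\|\phi\|_{L_1}^{-4/d}.$$

The semigroup of $\mathcal E$ contracts $L_1$. Along an orbit starting from a function of unit $L_1$ norm, the squared $L_2$ norm $y(t)$ therefore satisfies $y'\le-\frac12\alpha^2y^{1+2/d}$. So $y(t)\le\{d/(\alpha^2t)\}^{d/2}$. Since $Q$ has unit volume, the Dirichlet eigenvalues satisfy

$$ke^{-2t\lambda_k}\le\sum_je^{-2t\lambda_j}\le\{d/(\alpha^2t)\}^{d/2}.$$

Taking $t=d/\lambda_k$ gives $\lambda_k\ge\lambda$.

To treat the boundary, divide $Q$ into $O(k)$ equal cubes. Make them so small that, by Poincaré's inequality, a function with mean zero on one of them has energy at least $\lambda\int\phi^2$ there. The implied constant does not depend on $V$ or $k$. Fix a boundary strip so thin that, for large $k$, it meets at most $k$ of the cubes. Fix a smooth $\chi:Q\to[0,1]$ which vanishes on $\partial Q$ and equals 1 off the strip.

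Require that $\phi$ have mean zero on each of these cubes, and that $\chi\phi$ be orthogonal to the first $k$ Dirichlet eigenfunctions. Then

$$\lambda\|\phi\|_2^2\le\mathcal E(\phi)+\mathcal E(\chi\phi)\le3\mathcal E(\phi)+O(1)\|\phi\|_2^2 .$$

The $O(1)$ is uniform because $\nabla^2U$ is bounded on $K$. It is less than $\lambda/4$ for large $k$. ∎

**Theorem 4.** *For every norm,*

$$\frac c{d^2}\le\liminf_{n\to\infty}\frac{r_n^\square}{\varepsilon_n}\le\limsup_{n\to\infty}\frac{r_n^\square}{\varepsilon_n}\le\frac{C\log^42d}{d^2}.$$

**Proof.** Recall that $c\min(a^2,1/n)\le\rho(a,1/n)\le\min(a^2,1/n)$. The subfamily of Theorem 1 therefore gives the lower bound.

For the upper bound we may shrink the sides so that $0<a_j^2\le1/n$, and must then bound $\sum a_j^2$. As $R(M)$ is convex and symmetric, we may take $f_0=0$. Put

$$\mathcal U(\theta)=\int_QU\Big(\frac1{2M}\sum_j\theta_j\nabla\phi_j\Big).$$

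On the doubled rectangle the argument of $U$ lies in $K$ almost everywhere. So on the rectangle itself, by convexity,

$$\langle\theta,\nabla\mathcal U(\theta)\rangle\le\mathcal U(2\theta)-\mathcal U(\theta)\le C\ell .$$

Let $\theta$ be uniform on the rectangle and put $w_j=(a_j^2-\theta_j^2)/2$. Integration by parts gives

$$E\sum_jw_j\,\partial_j^2\mathcal U(\theta)=E\langle\theta,\nabla\mathcal U(\theta)\rangle\le C\ell .\tag{2.7}$$

By Lemma 5, the nonnegative matrix $\nabla^2\mathcal U(\theta)$ has at most $2k$ eigenvalues below $\lambda/(16M^2)$. Since $0\le w_j\le1/(2n)$ and $Ew_j=a_j^2/3$, the left side of (2.7) is at least

$$\frac\lambda{16M^2}\Big(\frac13\sum_ja_j^2-\frac kn\Big).$$

Together with the volume bound in Lemma 4, this gives

$$\sum_ja_j^2\le\frac{3k}n+\frac{C\ell^4M^2}{d^2(|B|k)^{2/d}} .$$

Take $k=\lceil n\varepsilon_n/d^2\rceil$ and use (2.2). ∎

A convex parameter space can be harder than all of its rectangular subfamilies, so Theorem 4 does not bound $r_n$ itself. With Theorem 3 it supports the following statement, which we have not proved.

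**Conjecture.** For every norm, $\overline\gamma\le C/d^2$.
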